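\documentclass{revtex4}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Anomalous Attenuation of an Advected Pulse by Nonlinear Reactions in Spiny Dendrites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a pulse in the two-state model of Fedotov, Al-Shamsi, Ivanov and Zubarev. Particles move along a dendrite with constant velocity and no diffusion, and enter spines at a constant rate. Their residence time in a spine has a density of order $(1+\tau)^{-1-\mu}$. There they are removed at the rate $\kappa n_2^p$, where $n_2$ is the density of particles inside spines. For all $\mu,p>0$ we prove matching lower and upper bounds $x^{-a+o(1)}$ for the fraction that reaches distance $x$. For $\mu<1$ the survivors have mean position $t^{\mu+o(1)}$. For $\mu>1$ and $p<\min\{1/\mu,\mu/(1+\mu)\}$ the exponent $a$ is a root of a quadratic equation. For example, $a=(9+\sqrt{33})/12$ when $\mu=3/2$ and $p=1/2$. In this range, adding a local sink to the advection-diffusion equation, or even to the exact linear transport equation, gives a wrong exponent. If the residence time density is also asymptotic to a power, we find the amplitude and limiting shape of the pulse in this range. Neither depends on the injected dose.
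\end{abstract}

\maketitle

\section{Introduction}

Spines affect a chemical signal in a dendrite in two ways. Their narrow necks delay the particles, and their pumps and buffers remove them. Santamaria \textit{et al} \cite{san} observed that inert molecules spread anomalously in spiny dendrites, while the spread of calcium is limited. A non-Markovian model of the delay was proposed in \cite{FM}. Fedotov, Al-Shamsi, Ivanov and Zubarev \cite{FAIZ} extended it to nonlinear removal. The flux out of spines then contains an exponential survival factor, so that transport and reaction are coupled, as in related systems with memory \cite{VR,YH}. They suggested that this factor accounts for the limited spread of calcium. Their long-time results, however, concern inert particles. These are the law $\langle x(t)\rangle\propto t^\mu$ for tail index $\mu<1$, its fractional equation, and an advection-diffusion equation for finite mean residence times.

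The closest result on nonlinear removal that we know is due to Fedotov and Falconer \cite{FF}. For subdiffusion with $\mu<1$ and a constant source they derived a stationary power-law profile whose tail does not depend on the source. Much more is known for Markovian equations with an additive sink $-u^{1+p}$. For the heat equation with subcritical $p$, a localized pulse approaches the very singular solution \cite{BPT,EK}. Cort\'azar, Quir\'os and Wolanski \cite{CQW} recently extended this to compactly supported jump kernels. For the fractional Laplacian, Fino and Karch \cite{FK} found when all mass is lost. Chen, V\'eron and Wang \cite{CVW} found a second threshold, below which the solution from an infinite point mass is flat. These works use the comparison principle, and their equations have no survival factor in the transport term.

Our purpose is to find how strongly the survival factor can limit transport, and how far the long-time results of \cite{FAIZ} extend to reacting particles. We use their setting for anomalous advection, with power-law residence times and a reaction of order $1+p>1$. We show that the attenuation is at most algebraic, and we compute its exponent. The law $t^\mu$ persists up to a factor $t^{o(1)}$. The main effect appears for a \textit{finite} mean residence time and small enough $p$. The pulse controls the survival of the particles that it leaves behind in spines, and those particles later become the pulse. This feedback selects an exponent that is in general irrational even for rational $\mu$ and $p$. It is a case of self-similarity of the second kind \cite{Bar}.

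\section{Two-state model with nonlinear removal}

We choose units in which the velocity and the rate of entry into spines equal one, and we divide all densities by the injected dose. The residence time pdf for spines is assumed throughout to satisfy
\begin{equation}
c(1+\tau)^{-1-\mu}\le\psi(\tau)\le C(1+\tau)^{-1-\mu},\qquad \tau\ge0, \label{tail}
\end{equation}
with $\mu>0$. Here and below $c$ and $C$ are positive constants that may change from line to line. The hazard function $\mu/(\tau_0+\tau)$ used in \cite{FAIZ} gives such a pdf. We write $\Psi(\tau)=\int_\tau^\infty\psi$ for $\tau\ge0$, and $\psi=\Psi=0$ for $\tau<0$. For $\mu>1$ the mean residence time is $m=\int_0^\infty\Psi$.

With the removal rate $\kappa n_2^p$, where $\kappa,p>0$, the equations of \cite{FAIZ} are
\begin{gather}
\frac{\partial n_1}{\partial t}+\frac{\partial n_1}{\partial x}=j_1-n_1,\qquad
\frac{\partial n_2}{\partial t}=n_1-j_1-\kappa n_2^{1+p},\label{master}\\
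j_1(x,t)=\int_0^t\psi(t-t')\,n_1(x,t')\,e^{-\kappa\int_{t'}^t n_2(x,r)^p dr}dt'.
\end{gather}
Initially $n_1=\delta(x)$ and $n_2=0$. Our main object is the fraction of particles that ever reach $x$,
\begin{equation}
Q(x)=\int_0^\infty n_1(x,t)\,dt .
\end{equation}

It is convenient to use the delay $s=t-x$. Put $u_x(ds)=n_1(x,x+s)ds$, $n(x,s)=n_2(x,x+s)$ and
\[
e_x(\sigma,s)=\exp\Big(-\kappa\int_\sigma^s n(x,r)^p dr\Big).
\]
We understand (\ref{master}) in the integral form given in \cite{FAIZ}.

\textit{For a dendrite}
\begin{equation}
u_x(ds)=e^{-x}\delta_0(ds)+\Big[\int_0^x e^{y-x}\int\psi(s-\sigma)e_y(\sigma,s)u_y(d\sigma)\,dy\Big]ds. \label{u}
\end{equation}

\textit{For spines}
\begin{equation}
n(x,s)=\int\Psi(s-\sigma)e_x(\sigma,s)u_x(d\sigma). \label{n}
\end{equation}

Let $S_x$ be the compound Poisson process with unit rate and jump pdf $\psi$. A jump at $y$ is a \textit{stay} in a spine at $y$. For given $n$, iteration of (\ref{u}) gives
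\begin{equation}
u_x(ds)=\EE[w_x;\,S_x\in ds],\qquad w_x=\prod_{y\le x}e_y(S_{y-},S_y). \label{path}
\end{equation}
We call the expectation of $w_x$ over a set of paths its \textit{weight}. In particular $n(x,s)\le Q(x)=\EE w_x\le1$ and $Q(x)\ge e^{-x}$.

The right side of (\ref{n}) maps functions with $0\le n\le1$ to functions between $e^{-x-\kappa s}\Psi(s)$ and $1$. On this class $n^p$ is Lipschitz in $n$ for bounded $x$ and $s$. Also, $-\log[w_xe_x(S_x,s)]$ is the integral of $\kappa n^p$ along the path over the delays $[0,s]$. Picard iteration in $s$ therefore gives a unique non-negative solution. Integration of (\ref{u}) gives
\begin{equation}
-Q'(x)=\iint\psi(\tau)[1-e_x(\sigma,\sigma+\tau)]\,d\tau\,u_x(d\sigma)=\kappa\int n(x,s)^{1+p}ds. \label{loss}
\end{equation}

\section{Attenuation exponent and anomalous advection}

In this section we give the decay of $Q$ for all values of the parameters. Put $q=1/p$, $\nu=\max\{1/\mu,1/2\}$ and
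\begin{equation}
P(b)=(q+1)b^2-(q^2+q+\mu)b+q^2. \label{P}
\end{equation}
For $\mu>1$ define
\begin{equation}
\beta=\max\{\nu,\beta_*\},\qquad
\beta_*=\begin{cases}q/(1+\mu),& q\le\mu,\\ \text{the smaller root of }P,& q>\mu.\end{cases}
\end{equation}

\begin{theorem}
Under (\ref{tail}), for all $\mu,p,\kappa>0$ we have $Q(x)=x^{-a+o(1)}$ as $x\to\infty$, where
\begin{equation}
a=\begin{cases}(q/\mu-1)_+,&\mu\le1,\\ (q-\beta)_+,&\mu>1.\end{cases}
\end{equation}
\end{theorem}

The proof is in Appendices A and B. To see when the root of $P$ is selected, let $q>\mu>1$. Then $P(q/(q+1))>0>P(1)$, so $1/2<\beta_*<1$. Moreover $P(1/\mu)=(q+1)(1-1/\mu)(q-1-1/\mu)$. Hence this root exceeds $\nu$ exactly when
\begin{equation}
\mu>1,\qquad p<\min\Big\{\frac1\mu,\frac{\mu}{1+\mu}\Big\}. \label{range}
\end{equation}
For every $\mu>1$ this range contains all small $p$. It contains kinetics of order $3/2$ when $1<\mu<2$. It does not contain second-order kinetics, for which $a=1-\nu$ when $\mu>1$.

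The following heuristic explains (\ref{P}). At distance $x$ the reaction has reduced the density to order $x^{-q}$. A pulse of duration $x^\beta$ therefore carries mass $x^{-a}$ with $a=q-\beta$. The duration is set by particles that spent a long time $h$ in one spine at some point $y$. Without removal their mass per unit length would be $Q(y)h^{-\mu}$. But they wait together and react with one another, which limits this mass to $h^{-q}$. Their total mass is thus of order
\[
\int_0^\infty\min\{y^{-a}h^{-\mu},h^{-q}\}\,dy\asymp h^{\theta-q},\qquad \theta=\frac{q-\mu}{a}.
\]
The pulse ends where their density $h^{\theta-q-1}$ falls to $x^{-q}$. This gives $\beta(1+q-\theta)=q$, which is $P(\beta)=0$.

Now consider the mean position $\langle x(t)\rangle$ of the normalized density $n_1+n_2$. Appendix B also gives the following extension of the anomalous advection law of \cite{FAIZ}.

\begin{corollary}
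Under (\ref{tail}) with $\mu<1$, we have $\langle x(t)\rangle=t^{\mu+o(1)}$ for all $p,\kappa>0$.
\end{corollary}

\section{Pulse shape in the long-distance limit}

In the range (\ref{range}) we can remove the $o(1)$ from the exponent. Suppose that
\begin{equation}
\psi(\tau)\sim\mu B\tau^{-1-\mu},\qquad \tau\to\infty, \label{exact}
\end{equation}
where $\sim$ means that the ratio tends to one. Define
\[
k_1=\frac{p\kappa B^p}{1-p\mu},\qquad k_2=p\kappa m^{1+p},\qquad
J(\gamma)=\int_0^\infty\frac{dr}{(1+r^\gamma)^q}=\frac{\Gamma(1+1/\gamma)\Gamma(q-1/\gamma)}{\Gamma(q)}.
\]
In this range $p,\beta<1<a$ (see Appendix B). Hence there is a unique positive solution $(A,F)$ of
\begin{equation}
F=\mu B\,J(pa)\,k_1^{q/a-q}A^{1/a},\qquad A=J(1/\beta)\,k_2^{-a}F^{p\beta}. \label{AF}
\end{equation}

\begin{theorem}
Assume (\ref{tail}), (\ref{range}) and (\ref{exact}). Then, as $x\to\infty$, $Q(x)\sim Ax^{-a}$ and
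\begin{equation}
x^q\,n_2\big(x,(1+m)x+\xi x^\beta\big)\longrightarrow
\begin{cases}m\,(k_2+F^{-p}\xi^{1/\beta})^{-q},&\xi>0,\\ 0,&\xi<0.\end{cases} \label{profile}
\end{equation}
The convergence holds in $L^1(\mathbb R)$ and locally uniformly for $\xi>0$.
\end{theorem}

The proof is in Appendix C. On the scale $x^\beta$ the pulse has a sharp front and an algebraic tail. It lasts much longer than an inert pulse, whose duration is $x^{\nu+o(1)}$.

If the dose is $N$ and the rate constant before normalization is $\kappa_0$, then $\kappa=\kappa_0N^p$. By (\ref{AF}), $A$, $F$ and the limit in (\ref{profile}) are proportional to $\kappa^{-q}$. The leading terms of $NQ$ and $Nn_2$ are therefore independent of the dose.

\section{Equations with a local reaction term}

We now compare the exponent in the range (\ref{range}) with those of two simpler descriptions.

\textit{Advection-diffusion equation with a sink.} Suppose that a sink of order $1+p$ is added to the advection-diffusion equation with positive diffusivity. In the moving frame this is the heat equation with absorption. For $p<2$ the mass of a localized pulse decays as $t^{1/2-q}$ \cite{BPT,EK}. Since $\beta>1/2$, this decay is too fast. No fixed number of finite moments of $\psi$ removes the discrepancy for all $p$.

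\textit{Exact linear transport with a sink.} One could instead keep the whole residence time distribution and separate only the reaction:
\begin{equation}
\frac{\partial U}{\partial x}=\psi*U-U-\kappa'U^{1+p}. \label{sep}
\end{equation}
Here $U(x,s)$ replaces $u_x$, the convolution is in $s$, and $\kappa'>0$ is arbitrary. For any non-zero, non-negative, bounded and integrable $U(0,\cdot)$ we claim that
\begin{equation}
\int U(x,s)\,ds\ge c\,x^{-q\mu/(1+\mu)},\qquad x\ge1. \label{sepbound}
\end{equation}

Equation (\ref{sep}) has a comparison principle, because the sink is monotone and $\int_{\{v>0\}}(\psi*v-v)\le0$ for integrable $v$. Since $U$ is bounded, $U(1,s)\ge c\,(\psi*U(0,\cdot))(s)\ge cs^{-1-\mu}$ for large $s$. Put $g=\min\{U(1,\cdot),x^{-q}\}$. The function $e^{-\kappa'(z-1)/x}\,\EE g(s-S_{z-1})$ is a subsolution for $z\ge1$. Its mass at $z=x$ is at least $e^{-\kappa'}\int g$, which gives (\ref{sepbound}).

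In the range (\ref{range}) we have $q/\beta=1+\mu+\theta(a-1)>1+\mu$. Thus
\begin{equation}
\frac{q\mu}{1+\mu}<a<q-\frac12,
\end{equation}
and the decay predicted by (\ref{sep}) is too slow. For $\mu=3/2$ and $p=1/2$ the three exponents are $6/5$, $(9+\sqrt{33})/12\approx1.229$ and $3/2$.

\section{Conclusions}

We found the attenuation exponent of an advected pulse for every tail index in (\ref{tail}) and every power-law reaction of order greater than one. Such reactions cannot confine the pulse exponentially, and for $\mu<1$ they do not change the exponent of anomalous advection. In the range (\ref{range}) the coupling of flux and reaction found in \cite{FAIZ} determines the leading exponent at large distances, although the mean residence time is finite. Our proofs use the fact that particles never move backwards. We have not treated diffusion along the shaft.

\section{Appendix A}

We collect three estimates. Given a cut-off $\ell$, call a stay \textit{long} if it exceeds $\ell$, and let $\hat S_y$ be the sum of the other stays in $[0,y]$. This is the usual truncation behind the single big jump principle \cite{FKZ}. We sum over stays by the Mecke formula \cite{LP}: for $\Phi\ge0$,
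\begin{equation}
\EE\sum_{\text{stays }(y,\tau)}\Phi(y,\tau,S)=\iint\EE\,\Phi(y,\tau,S+\tau\mathbf 1_{[y,\infty)})\,\psi(\tau)\,d\tau\,dy. \label{mecke}
\end{equation}
We write $O(\ell^{-\infty})$ for a term that decays faster than every power. For $\mu>1$, the \textit{lag} at position $y$ and delay $s$ is $s-my$.

\begin{lemma}
Let $\mu>1$, fix $b>\nu$, and let $\ell\ge x^b$ and $\Delta=\ell\log^2\ell$. The event $G=\{|\hat S_y-my|\le\Delta\text{ for all }y\le x\}$ has probability $1-O(\ell^{-\infty})$. On $G$, every monotone $g\ge0$ on $[y,z]\subset[0,x]$ satisfies
\begin{equation}
\Big|\int_{(y,z]}g\,d\hat S-m\int_y^z g\Big|\le2\Delta\sup g. \label{mono}
\end{equation}
\end{lemma}

\textit{Proof.} The martingale $M_y=\hat S_y-\EE\hat S_y$ satisfies $\EE e^{\pm M_x/\ell}\le\exp(x\ell^{-2}\int_0^\ell\tau^2\psi)\le C$. Also $|my-\EE\hat S_y|\le Cx\ell^{1-\mu}\le C\ell$. Doob's inequality gives the first claim. On $G$ the measures $d\hat S$ and $m\,dy$ differ by at most $2\Delta$ on any interval. The sets $\{g>r\}$ are intervals, and integration over $r$ gives (\ref{mono}). $\square$

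\begin{lemma}
For every $y$, every $\ell>0$ and every interval $I$,
\[
\Psi(\ell)\int_I e_y(\sigma,\sigma+\ell)\,u_y(d\sigma)\le\min\{Q(y)\Psi(\ell),\ C(1+|I|/\ell)\ell^{-q}\}.
\]
\end{lemma}

\textit{Proof.} The first bound is clear. For the second it suffices to take $I=[s_0-\ell/2,s_0]$. For $s_0\le s\le s_0+\ell/2$ put $g(s)=\Psi(\ell)\int_Ie_y(\sigma,s)u_y(d\sigma)$. Then $g\le n(y,\cdot)$ by (\ref{n}), so $g'=-\kappa n^pg\le-\kappa g^{1+p}$. Hence $g(s_0+\ell/2)\le(p\kappa\ell/2)^{-q}$. This bounds the left side, since $\sigma+\ell\ge s_0+\ell/2$ on $I$. $\square$

On $G$, a first long stay at $y$ begins at a delay within $\Delta$ of $my$. We count the removal only until this stay has lasted a time $\ell$. By (\ref{mecke}) and Lemma 2, the paths in $G$ with a long stay then have weight at most
\begin{equation}
C\,W(x,\ell)\log^2\ell,\qquad W(x,\ell)=\int_0^x\min\{Q(y)\ell^{-\mu},\ell^{-q}\}\,dy. \label{W}
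\end{equation}

\begin{lemma}
For $\mu>1$ and $R\ge1$, the weight $T(x)=\EE[w_x;\,|S_y-my|\le R\text{ for all }y\le x]$ is at most $CRx^{-q}$.
\end{lemma}

\textit{Proof.} Let $\tilde n(z,\cdot)\le n(z,\cdot)$ be the part of (\ref{n}) due to the paths counted in $T(z)$. Leaving the strip can only decrease $T$. As in (\ref{loss}), $-dT\ge\kappa(\int\tilde n\,n^pds)\,dz\ge\kappa(\int\tilde n^{1+p}ds)\,dz$. Since $n\le1$, the integral of $\tilde n$ over $[mz-R,mz+R+1]$ is at least $e^{-\kappa}\Psi(1)T(z)$. H\"older's inequality gives $-dT\ge cR^{-p}T^{1+p}dz$, and we integrate. $\square$

\section{Appendix B}

Here we prove Theorem 1 and Corollary 1. Let $\alpha$ and $\bar\alpha$ be the lower and upper limits of $-\log Q(x)/\log x$. Clearly $\alpha\ge0$.

\textit{Upper bound for $\mu\le1$.} Take $\ell=x^b$ with $0<b<1/\mu$, and $R=x^{1/\mu}\log x$. Then $\EE e^{\hat S_x/R}\le\exp(2xR^{-1}\int_0^\ell\tau\psi)\le C$. The probability of no long stay is $e^{-x\Psi(\ell)}$. So, outside an event of probability $O(x^{-\infty})$, there is a first long stay and it begins at a delay below $R\log^2x$. Lemma 2 gives $Q(x)\le x^{1+1/\mu+o(1)}\ell^{-1-q}$. Letting $b\to1/\mu$, we obtain $\alpha\ge q/\mu-1$.

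\textit{Upper bound for $\mu>1$.} Suppose that $\alpha<q-\beta$. Choose $b>\beta$ with $\alpha<q-b$, and put $\ell=x^b$. Lemmas 1 and 3 and (\ref{W}) give
\begin{equation}
Q(x)\le x^{o(1)}\big[x^{b-q}+W(x,\ell)\big]. \label{boot}
\end{equation}
We insert $Q(y)\le y^{-\alpha+o(1)}$ into $W$ and distinguish three cases.

If $\alpha\le1$, then $W\le x^{1-\alpha-\mu b+o(1)}$, and $\mu b>1$.

If $\alpha>1$ and $q\le\mu$, then $W\le Cx^{-\mu b}$, and $\mu b>q-b>\alpha$.

If $\alpha>1$ and $q>\mu$, we bound the minimum in (\ref{W}) by the geometric mean with weights $1/\alpha$ and $1-1/\alpha$. This gives $W\le x^{-b(q\alpha-q+\mu)/\alpha+o(1)}$. The concave function $r\mapsto b(qr-q+\mu)-r^2$ is positive at $r=1$. At $r=q-\beta_*>\alpha$ it exceeds $-P(\beta_*)=0$. So it is positive at $r=\alpha$.

In each case (\ref{boot}) gives a decay exponent larger than $\alpha$, a contradiction. Thus $\alpha\ge a$.

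\textit{A general lower bound.} Put $\lambda=\min\{\mu,1\}$ if $\mu\ne1$, and take any $\lambda\in(0,1)$ if $\mu=1$. By (\ref{tail}), $\int(1-\cos k\tau)\psi(\tau)d\tau\ge c|k|^{1/\nu}$ for $|k|\le1$. Esseen's concentration inequality \cite{Ess} gives
\[
\sup_s\PP(s\le S_h\le s+1)\le C\int_{-1}^1|\EE e^{ikS_h}|\,dk\le Ch^{-\nu}.
\]
For $h\ge1$ it follows that $\EE\Psi(s-S_h)\le Ch^{-\nu}\sum_{0\le j\le h^\nu}\Psi(j)+\Psi(h^\nu)\le Ch^{-\nu\lambda}$. If we discard the removal after the point $x-h$, we obtain $n(x,s)\le CQ(x-h)(1+h)^{-\nu\lambda}$. Since $\int\psi(\tau)(1-e^{-r\tau})d\tau\le Cr^\lambda$, (\ref{loss}) yields
\begin{equation}
-Q'(x)/Q(x)\le C\,Q(x-h)^{p\lambda}h^{-\gamma},\qquad 0<h\le x, \label{delay}
\end{equation}
for any $\gamma\in(0,1)$ with $\gamma\le p\nu\lambda^2$.

We may assume that $Q\to0$, since otherwise $\bar\alpha=0$. Let $Q(x_k)=2^{-k}$ and $h_k=x_{k+1}-x_k$. Integrating (\ref{delay}) over $[x_k,x_{k+1}]$ with $h=x-x_{k-1}$, we find $h_k\ge c\,2^{kp\lambda}h_{k-1}^\gamma$. The numbers $g_k=h_k2^{-kp\lambda/(1-\gamma)}$ satisfy $g_k\ge cg_{k-1}^\gamma$, so they stay away from zero. Since $x_{k+1}\ge h_k$, we obtain $Q(x)\ge cx^{-(1-\gamma)/(p\lambda)}$ for $x\ge1$. Hence
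\[
\bar\alpha\le(q/\lambda-\nu\lambda)_+<\infty.
\]
This proves Theorem 1 for $\mu\le1$ (let $\lambda\to1$ if $\mu=1$), and for $\mu>1$ with $\beta=\nu$.

\textit{Estimates for $\beta>\nu$.} Now let $\mu>1$ and $\beta=\beta_*>\nu$. Put $\theta=(q-\mu)_+/a$. Then
\begin{equation}
p<1,\qquad \frac1\mu<\beta<1<a,\qquad 0\le\theta<1,\qquad \frac a\beta=\frac q\beta-1=\mu+\theta(a-1). \label{rel}
\end{equation}
For $q\le\mu$ this follows from $a=\mu\beta$. For $q>\mu$ we are in the range (\ref{range}). There $P(q-1)=1+\mu-\mu q<0$ gives $a>1$, and $P(\beta)=0$ reads $a/\beta=q-\theta$.

\begin{lemma}
Let $\mu>1$ and $\beta>\nu$, and fix $b>\nu$. As $h\to\infty$, uniformly for $z\le h^{1/b}$,
\begin{gather}
u_z\big((mz+h,\infty)\big)\le h^{-a/\beta+o(1)},\label{t1}\\
\int_{\sigma>mz+h/2}\Psi(mz+h-\sigma)\,u_z(d\sigma)\le h^{-q/\beta+o(1)},\label{t2}\\
n(z,mz+h)\le CQ(z)h^{-\mu}+h^{-q/\beta+o(1)}.\label{t3}
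\end{gather}
\end{lemma}

\textit{Proof.} The upper bound on $Q$ implies $W(\infty,\ell)\le\ell^{-a/\beta+o(1)}$. For $q\le\mu$ this holds because $Q$ is integrable, and for $q>\mu$ we split the integral at $y=\ell^\theta$. Take $\ell=h/\log^3h$. On $G$ a lag above $h/2$ requires a long stay, so (\ref{W}) gives (\ref{t1}).

For (\ref{t2}), apply (\ref{mecke}) to the first long stay and discard all later removal. For $\tau>\ell$ we have
\begin{equation}
\psi(\tau)e_y(\sigma,\sigma+\tau)\le C\ell^{-1}\Psi(\ell)e_y(\sigma,\sigma+\ell). \label{haz}
\end{equation}
The remaining factor $\Psi(mz+h-S_z-\tau)$ has integral at most $m$ over $\tau$. So we gain a factor $C/\ell$ on (\ref{W}), which proves (\ref{t2}). Finally, (\ref{t3}) follows from (\ref{n}) and (\ref{t2}). $\square$

Since $a>q-1$, we can fix $\eta_0>0$ with $(1+\eta_0)(q-1)<a$ and $1+\eta_0<1/\beta$. Put $R_y=y^{1+\eta_0}$. H\"older's inequality gives
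\begin{equation}
\int_0^{R_y}n(y,s)^pds\le R_y^{1-p}\,(mQ(y))^p\to0,\qquad y\to\infty. \label{early}
\end{equation}

\textit{Lower bound for $\beta>\nu$.} Fix $b\in(\beta,1)$ and $\vartheta\in(\theta,1)$. Put $L=x^b$, $Y=L^\vartheta$ and $\ell=x^\beta$. Consider paths with a stay of length in $[L,2L]$ at some $y\in[Y,2Y]$. We require that there is no later long stay up to $x$, and that the path restarted after this stay belongs to $G$. This requirement is independent of the past. Its probability tends to one, since $x\Psi(\ell)\to0$. We show that from the start of the stay the integral of $n^p$ along such a path tends to zero uniformly.

For the stay itself we use (\ref{early}) at delays below $R_y$ and (\ref{t3}) at larger delays. Whenever the stay begins, the integral over it is at most
\[
o(1)+CQ(Y)^pL^{(1-p\mu)_+}\log L\le o(1)+L^{-pa(\vartheta-\theta)+o(1)}\to0 .
\]
Afterwards the lag is at least $L-2mY-\Delta\ge L/2$. By (\ref{t3}), at position $z$ the path sees
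\[
n^p\le g(z)=CQ(z)^pL^{-p\mu}+L^{-1/\beta+o(1)} .
\]
The previous estimate shows that $\Delta g(y)\le Lg(Y)\to0$. Since $1-pa=p\beta$,
\[
\int_0^xg\le x^{p(\beta-\mu b)+o(1)}+x^{1-b/\beta+o(1)}\to0 .
\]
The claim follows from (\ref{mono}).

The stay at $y$ is the last long one, so (\ref{mecke}) counts each path once. Therefore $Q(x)\ge cL^{-\mu}YQ(2Y)$, and $\bar\alpha\le b\mu+b\vartheta(\bar\alpha-1)$. Let $b\to\beta$ and $\vartheta\to\theta$, and subtract the identity $a=\beta\mu+\beta\theta(a-1)$. As $\bar\alpha$ is finite, $(1-\beta\theta)(\bar\alpha-a)\le0$. This completes the proof of Theorem 1.

\textit{Proof of Corollary 1.} The position at time $t$ is $X_t=\inf\{x:x+S_x>t\}\le t$. Let $w(t)$ be the survival factor up to time $t$, so that $\langle x(t)\rangle=\EE[w(t)X_t]/\EE w(t)$. Put $x_\pm=t^{\mu\pm\epsilon}$. We have $\PP(X_t>x_+)\le e^{-x_+\Psi(t)}=O(t^{-\infty})$, and $w(t)\ge w_{x_+}$ when $X_t\le x_+$. Since $\epsilon$ is arbitrary, Theorem 1 gives $\EE w(t)\ge t^{-(q-\mu)_+-o(1)}$.

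Now take $\ell=t/\log^2t$. Then $\EE\exp(\hat S_{x_-}/\ell)\le\exp(Cx_-\ell^{-\mu})\le C$, so $\hat S_{x_-}\le t/2$ with probability $1-O(t^{-\infty})$. If also $X_t\le x_-$, there is a first long stay in $[0,x_-]$, and it has lasted a time $\ell$ before $t$. Lemma 2 gives
\[
\EE[w(t);X_t\le x_-]\le x_-t^{-\max\{\mu,q\}+o(1)}=t^{-(q-\mu)_+-\epsilon+o(1)}=o(\EE w(t)).
\]
Hence $(1-o(1))x_-\le\langle x(t)\rangle\le x_++o(1)$. $\square$

\section{Appendix C}

Here we prove Theorem 2. We use (\ref{rel}) together with $a\theta=q-\mu>0$ and $\beta(1+q-\theta)=q$.

\textit{Survival in one spine.} By (\ref{t1}) and Theorem 1, $u_y((2my,\infty))\le y^{-a/\beta+o(1)}=o(Q(y))$. We claim that, as $y\to\infty$,
\begin{equation}
e_y(\sigma,\sigma+\tau)\sim\big(1+k_1Q(y)^p\tau^{1-p\mu}\big)^{-q} \label{spine}
\end{equation}
uniformly for $0\le\sigma\le2my$ and $0\le\tau\le T=y^{(1+\eta_0)/\theta}$.

By (\ref{early}), $e_y(0,R_y)\to1$. For $s\ge R_y$ write $n(y,s)=n_e(s)+n_l(s)$, where $n_e$ is the part of (\ref{n}) with $\sigma\le2my$. By (\ref{exact}) and (\ref{t2}),
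\[
n_e(s)\sim BQ(y)s^{-\mu}e_y(0,s),\qquad n_l(s)\le y^{-a/\beta+o(1)}s^{-\mu}+s^{-q/\beta+o(1)}.
\]
Hence $\int_{R_y}^{2T}n_l^p\le y^{pa(1+\eta_0-1/\beta)+o(1)}+o(1)\to0$. Put $H(s)=\exp(p\kappa\int_{R_y}^sn_e^p)$. Since $n_e^p\le n^p\le n_e^p+n_l^p$, we have $H(s)\sim e_y(0,s)^{-p}$ on $[R_y,2T]$. Therefore
\[
H'(s)=p\kappa n_e^pH\sim p\kappa B^pQ(y)^ps^{-p\mu}.
\]
We integrate and use $Q(y)^pR_y^{1-p\mu}\to0$, which follows from (\ref{early}). This gives (\ref{spine}).

\textit{Density of delayed particles.} Define
\begin{equation}
f(h)=\mu Bh^{-1-\mu}\int_0^\infty\big(Q(y)^{-p}+k_1h^{1-p\mu}\big)^{-q}dy,\qquad V(z,h)=\big(f(h)^{-p}+k_2z\big)^{-q}. \label{f}
\end{equation}
By Theorem 1, $f(h)\asymp W(\infty,h)/h=h^{-q/\beta+o(1)}$. The function $h^{1+\mu}f(h)$ decreases and $h^{1+q}f(h)$ increases. Define $L=x^{\beta+o(1)}$ by $f(L)=x^{-q}$. For $h\asymp L$ and $z\le x$, both $f$ and $V$ are then of order $x^{-q}$. They change by a factor $1+o(1)$ when $h$ changes by $o(L)$. We shall prove that, for each fixed $\eta\in(0,1/2)$,
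\begin{equation}
n(x,mx+h)=mV(x,h)+o(x^{-q})\quad\text{uniformly for }\eta L\le h\le L/\eta. \label{goal}
\end{equation}

Since $\mu\beta>1$, we can choose $b<\beta$ so close to $\beta$ that
\begin{equation}
b>\max\{\nu,\beta^2\},\qquad bq/\beta+\mu b-1>q. \label{b}
\end{equation}
Put $\ell=x^b$, so that $\Delta=o(L)$. For a sufficiently small $\epsilon>0$ put $Y_1=x^{\beta\theta-\epsilon}$, $Y_2=x^{\beta\theta+\epsilon}$ and $Z=x^{1-\epsilon}>Y_2$. Let $Z\le z\le x$ and $\eta L/2\le h\le2L/\eta$. By (\ref{n}) and (\ref{path}),
\[
n(z,mz+h)=\EE\big[w_z\Psi(\rho)e_z(S_z,S_z+\rho)\big],\qquad \rho=mz+h-S_z .
\]

Three sets of paths contribute $o(x^{-q})$. The first is the complement of $G$. The second is $\{\rho>\ell\}$, which contributes at most $Q(Z)\Psi(\ell)=x^{-a(1-\epsilon)-\mu b+o(1)}$, where $\mu b>1>\beta$. The third consists of paths with at least two long stays. By (\ref{W}), the first such stay gives a factor $\ell^{-a/\beta+o(1)}$. Integration of $\Psi(\rho)$ over the position and length of the second gives a factor $Cx\ell^{-1-\mu}$. The product is $o(x^{-q})$ by (\ref{b}).

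The other contributing paths have exactly one long stay. By (\ref{mecke}), with $\rho$ in place of $\tau$ as the variable of integration, they give
\begin{equation}
\int_0^zdy\int_0^\ell\Psi(\rho)\,d\rho\ \EE\big[w_y\,\psi(\tau)\,e_y(S_y,S_y+\tau)\,\mathcal E;\ G_0\big],\qquad \tau=mz+h-S_z-\rho. \label{one}
\end{equation}
Here $S$ is the path without that stay, and $G_0$ is the event that $G$ holds and $S$ has no long stay in $[0,z]$. The factor $\mathcal E$ is the survival along the full path from the end of the long stay to the delay $mz+h$. On $G_0$ we have $|\tau-h|\le2\Delta$.

By (\ref{haz}) and Lemma 2, both with cut-off $h/2$, the integrand in $y$ is at most $Ch^{-1}\min\{Q(y)h^{-\mu},h^{-q}\}$. So the points $y\notin[Y_1,Y_2]$ contribute to (\ref{one}), and also to $f(h)$, at most
\begin{equation}
CY_1L^{-1-q}+L^{-1-\mu}Y_2^{1-a+o(1)}=x^{-q-\epsilon+o(1)}+x^{-q-\epsilon(a-1)+o(1)}. \label{local}
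\end{equation}
The part with $y\ge Y_1$ and $S_y>2my$ is at most $L^{-1-\mu}Y_1^{1-a/\beta+o(1)}$. This is $o(x^{-q})$ for small $\epsilon$, because $a/\beta>a$.

For $y\in[Y_1,Y_2]$ we have $\EE[w_y;\,S_y\le2my,\,G_0]\sim Q(y)$. Indeed, paths with a long stay before $y$ have weight at most $\ell^{-a/\beta+o(1)}=o(Q(Y_2))$, and a later long stay has probability at most $x\Psi(\ell)\to0$. For small $\epsilon$, (\ref{spine}) applies to these $y$ and $\tau$. With $\mathcal E$ replaced by one, the retained part of (\ref{one}) is therefore $mf(h)+o(x^{-q})$. Thus, uniformly in $z$ and $h$,
\begin{equation}
n(z,mz+h)=mf(h)\,\bar{\mathcal E}+o(x^{-q}), \label{avg}
\end{equation}
where $\bar{\mathcal E}$ is a weighted average of $\mathcal E$ over the retained paths. In particular $n\le Cx^{-q}$ in this region.

\textit{Removal after release.} For $j=0,1,\dots$ let $d_j(z)$ be the supremum of $x^q|n(\zeta,m\zeta+h)-mV(\zeta,h)|$ over $Z\le\zeta\le z$ and over $h$ within $3j\Delta$ of $[\eta L,L/\eta]$. For fixed $j$ and large $x$ we have $d_j\le C$. In this step $C$ may depend on $\eta$, but not on $j$.

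Take $h$ in the range of $d_j$. After its long stay, a retained path keeps its lag within $3\Delta$ of $h$. By (\ref{t3}) and (\ref{mono}), the integral of $n^p$ over its stays in $(y,Z]$ is at most
\[
x^{p\beta(1-\mu)+o(1)}+x^{-\epsilon+o(1)}+x^{b-\beta+pa\epsilon+o(1)}\to0 .
\]
The unfinished stay at $z$ contributes at most $C\ell/x$. At positions $\zeta\in(Z,z]$ the inequality $|r^p-1|\le|r-1|$ gives
\[
|n^p-(mV(\zeta,h))^p|\le x^{-1}\big(Cd_{j+1}(\zeta)+o(1)\big).
\]
Both $V$ and $d_{j+1}$ are monotone in $\zeta$, so (\ref{mono}) yields
\[
\Big|\log\mathcal E+\kappa m^{1+p}\int_0^zV(\zeta,h)^pd\zeta\Big|\le o(1)+\frac Cx\int_Z^zd_{j+1}.
\]
By (\ref{f}), $f(h)\exp(-\kappa m^{1+p}\int_0^zV^p)=V(z,h)$. Hence (\ref{avg}) implies $d_j(z)\le o(1)+Cx^{-1}\int_Z^zd_{j+1}$. After $k$ iterations, $\limsup d_0(x)\le C^{k+1}/k!$. Letting $k\to\infty$ proves (\ref{goal}).

\textit{Total mass.} In this step $C$ does not depend on $\eta$. A path in $G$ with lag at most $\eta L$ at $x$ satisfies $|S_y-my|\le2\eta L$ for all $y\le x$. By Lemma 3 such paths have weight at most $C\eta Lx^{-q}$.

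A path in $G$ with lag above $h=L/(2\eta)$ has either at least two long stays, or a single one longer than $h/2$. Paths of the first kind have weight at most $x\ell^{-\mu-a/\beta+o(1)}=o(Lx^{-q})$, by (\ref{b}). By Lemma 2, those of the second kind have weight at most $CW(\infty,h/2)\le Chf(h)\le C\eta^\mu Lx^{-q}$. Also $Q(x)\int_h^\infty\Psi=o(Lx^{-q})$.

By (\ref{n}), the integral of $n(x,\cdot)$ over lags outside $[\eta L,L/\eta]$ is thus at most $C\eta Lx^{-q}$ for large $x$. The same bound holds for $V(x,\cdot)\le\min\{Cx^{-q},f\}$ on $(0,\infty)$. Since $n\le Q(x)\to0$, (\ref{n}) also gives $\int n(x,s)ds\sim mQ(x)$. We use (\ref{goal}) and let $\eta\to0$ to obtain
\begin{equation}
Q(x)\sim\int_0^\infty\big(f(h)^{-p}+k_2x\big)^{-q}dh. \label{closed}
\end{equation}

\textit{The amplitude.} Suppose that $Q(y)$ in (\ref{f}) is replaced by $Ky^{-a}$ with a constant $K$. By a change of variables and (\ref{AF}), $f$ becomes $F(K/A)^{1/a}h^{-q/\beta}$. The right side of (\ref{closed}) becomes $A(K/A)^\delta x^{-a}$, where $\delta=p\beta/a<1$.

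Now let $K(x)=x^aQ(x)$. Let $K_-$ and $K_+$ be its minimum and maximum on $[Y_1,Y_2]$; both are $x^{o(1)}$. Take $\epsilon'>0$ small compared with $\epsilon$. For $x^{\beta-\epsilon'}\le h\le x^{\beta+\epsilon'}$, the estimate (\ref{local}) with $h$ in place of $L$ shows that $y\in[Y_1,Y_2]$ gives a fraction $1-o(1)$ of $f(h)$. The other values of $h$ contribute $O(x^{-a-c})$ to (\ref{closed}). Both statements remain true with $K_\pm y^{-a}$ in place of $Q$. Since (\ref{f}) is monotone in $Q$,
\[
(1-o(1))\,(K_-/A)^\delta\le K(x)/A\le(1+o(1))\,(K_+/A)^\delta .
\]

The function $K$ is continuous and positive on $[1,\infty)$, and $Y_2<x$. Applied at the running maxima and minima of $K$, these inequalities show that $K$ stays away from zero and infinity. Since $Y_1\to\infty$ and $\delta<1$, they then give $\limsup K\le A\le\liminf K$.

Thus $Q(x)\sim Ax^{-a}$, $f(h)\sim Fh^{-q/\beta}$ and $L\asymp x^\beta$. Formula (\ref{goal}) is now the locally uniform convergence in (\ref{profile}). The bound outside $[\eta L,L/\eta]$ gives the convergence in $L^1$. $\square$

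\end{document}
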